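\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ls}{L^\star}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\title{The Approximability of the Smoothness Constant\\ of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for training deep networks depend on the smoothness constant of the objective, and the usual estimates of this constant can be arbitrarily loose. We study how well it can be approximated in polynomial time, for networks with $\tau$ sigmoidal hidden layers of width $m$, arbitrary skip connections, weights in given balls and free biases. We give a forward-backward procedure that is within a factor $2^{O(\tau)}\min\{m^{1/3},\kappa^2\}$ of the best constant valid for all data sets, where $\kappa$ measures how much the layers amplify perturbations. Unless $\mathrm P=\mathrm{NP}$, the dependence on $\tau$ must be exponential and the dependence on $\kappa$ must be quadratic. Under the gap exponential time hypothesis, no polynomial-time algorithm achieves a factor $m^{o(1)}$, even for four hidden layers, and the same is true of the largest safe step-size. Unconditionally, the exponent $1/3$ is optimal among estimates that enclose the forward and backward passes in polynomially many ellipsoids.
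\end{abstract}

\section{Introduction}
The step-size and the iteration bound of gradient descent are set by the smoothness constant of the objective, that is, the Lipschitz constant of its gradient. To explain how an architecture affects training, Roulet and Harchaoui~\cite{RH} bound this constant by propagating norms through the layers. Other upper bounds are known with respect to the input~\cite{SF,ESF}, near a random initialization~\cite{LZB}, and in other norms~\cite{Large}. Two networks cannot be compared through upper bounds of unknown accuracy, and to our knowledge none of these bounds has an approximation guarantee for general deep networks. How accurately can the constant be computed from a description of the network?

More is known about the Lipschitz constant. It is NP-hard to compute~\cite{SV,JD}, it has semidefinite upper bounds~\cite{LipSDP}, and for one hidden layer its supremum over activation patterns can be approximated within a constant factor by Grothendieck's inequality~\cite{WPJ}; see also~\cite{Ts}. At second order, the closest result is that of Barak et al.~\cite{Barak}. Under the exponential time hypothesis, they exclude a factor $\exp(\log^{1/2-\varepsilon}m)$ for the $2\to4$ norm of a matrix, which governs the smoothness of one vector-valued layer in its input. We treat the training objective as a function of all weights and biases. We give a polynomial-time estimate with an approximation guarantee at every depth, and lower bounds for each parameter in that guarantee.

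Sec.~\ref{sec:pb} defines the networks and the constant to be computed. Sec.~\ref{sec:est} characterizes this constant up to a factor independent of the width, and derives the estimate (Theorem~\ref{thm:main}). Sec.~\ref{sec:low} contains the lower bounds (Theorems~\ref{thm:hard} and~\ref{thm:ell}), and Sec.~\ref{sec:app} gives two examples. Notations and proofs are in the Appendix.

\section{Problem formulation}\label{sec:pb}
\subsection{Deep network architecture}
We fix a \emph{sigmoidal} activation $\alpha$: a nonconstant, nondecreasing $C^2$ function with $|\alpha|,|\alpha'|,|\alpha''|\le1$ and $\alpha'(z),\alpha''(z)\to0$ as $|z|\to\infty$. Examples are $\tanh$ and the logistic function. A network with $\tau\ge1$ hidden layers of widths $d_1,\dots,d_\tau\le m$ maps $x_0\in\R^{d_0}$ to $f(x_0,u)=z_{\tau+1}\in\R$, where
\begin{equation}\label{eq:net}
z_t=\sum_{s=0}^{t-1}W_{ts}x_s+\sigma_tb_t,\qquad W_{ts}=\bar W_{ts}+\sigma_{ts}U_{ts},\qquad x_t=\alpha(z_t).
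\end{equation}
The parameters are $u=(U_{ts},b_t)_{t,s}$, with the Euclidean norm. The reference weights $\bar W_{ts}$ and the multipliers $\sigma_{ts}\ge0$, $\sigma_t>0$ are given. Given radii $R_{ts}>0$, the parameters range over
\[
\cC=\{u:\|U_{ts}\|_F\le R_{ts}\text{ for all }s<t\}.
\]
Thus $W_{ts}$ ranges over the Frobenius ball $\cW_{ts}$ of center $\bar W_{ts}$ and radius $r_{ts}=\sigma_{ts}R_{ts}$.

\paragraph{Specific structures.}
Model~\eqref{eq:net} includes dense networks. A fixed residual connection has $\bar W_{ts}=I$ and $\sigma_{ts}=0$. The network is \emph{feed-forward} if $\bar W_{ts}=0$ and $\sigma_{ts}=0$ for $s<t-1$. It is \emph{standard} if, in addition, $\sigma_t=\sigma_{t,t-1}=1$. Other multipliers amount to layerwise step-sizes.

\paragraph{Amplification.}
Define
\[
\rho_t^2=\sigma_t^2+\sigma_{t0}^2+\sum_{1\le s<t}\sigma_{ts}^2d_s,\qquad
\bar\ell_t=\max\Big\{\rho_t,\max_{1\le s<t}(\|\bar W_{ts}\|+r_{ts})\bar\ell_s\Big\},\qquad
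\kappa=\max_{t\le\tau}\frac{\bar\ell_t}{\rho_t},
\]
with $\bar\ell_1=\rho_1$. The number $\rho_t$ bounds the sensitivity of $z_t$ to the parameters of layer $t$. The \emph{amplification} $\kappa\ge1$ compares the effect of earlier layers on $z_t$ with $\rho_t$.

\subsection{Objective}
A data set is a finite list of inputs $\|x^{(i)}\|\le1$ with labels $c^{(i)}\in\{\pm1\}$. Its objective is
\[
F(u)=\frac1n\sum_{i=1}^n\mathcal L\big(c^{(i)}f(x^{(i)},u)\big),\qquad\mathcal L(z)=\log(1+e^{-z}).
\]
\begin{definition}
The \emph{smoothness constant} $\Ls$ of the network is the smallest $L$ such that $\nabla F$ is $L$-Lipschitz on $\cC$ for every data set. An algorithm approximates it within a factor $\varrho$ if it returns $\hat L\in[\Ls,\varrho\Ls]$ when given the reference weights, multipliers and radii as rational numbers.
\end{definition}
This is the best possible output of any estimate that uses the data only through a bound on the inputs and does not use the values of the biases. It is also the worst smoothness constant of a single term of $F$.

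\section{Smoothness estimates}\label{sec:est}
We write $A\lesssim B$ if $A\le C^\tau B$ for a constant $C$ that depends only on $\alpha$.

\subsection{Characterization of the smoothness constant}
Dots denote derivatives along a direction $v=(V_{ts},\beta_t)_{t,s}$ in parameter space. Let $D_t$ be the diagonal matrix with entries $\alpha'(z_t)$, and $D_{\tau+1}=1$. Automatic differentiation computes the \emph{tangents} $y_t=\dot z_t$ and the \emph{adjoints} $\lambda_t$ from $\lambda_{\tau+1}=1$ and
\begin{equation}\label{eq:rec}
y_t=e_t+\sum_{1\le s<t}W_{ts}D_sy_s,\qquad
e_t=\sigma_t\beta_t+\sum_{0\le s<t}\sigma_{ts}V_{ts}x_s,\qquad
\lambda_s=\sum_{t>s}W_{ts}^\top D_t\lambda_t.
\end{equation}
Then $\dot f=y_{\tau+1}$ and
\begin{equation}\label{eq:hess}
\ddot f=\sum_{t=1}^\tau\sum_j\lambda_{t,j}\,\alpha''(z_{t,j})\,y_{t,j}^2
+2\sum_{1\le s<t\le\tau+1}\sigma_{ts}\lambda_t^\top D_tV_{ts}D_sy_s.
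\end{equation}
We replace the sums in~\eqref{eq:rec} by unions, and the slopes by arbitrary diagonal sign matrices $S$:
\begin{align*}
Y_t&=\{e:\|e\|\le\rho_t\}\cup\{WSy:1\le s<t,\ W\in\cW_{ts},\ y\in Y_s\},\\
\Lambda_{\tau+1}&=[-1,1],\qquad\Lambda_s=\{W^\top S\lambda:t>s,\ W\in\cW_{ts},\ \lambda\in\Lambda_t\}.
\end{align*}
Set
\[
\ell_t=\max_{y\in Y_t}\|y\|,\qquad g_t=\max_{\lambda\in\Lambda_t}\|\lambda\|,\qquad
\Gamma_t=\max_{y\in Y_t,\,\lambda\in\Lambda_t}\sum_j|\lambda_j|y_j^2.
\]
The biases can isolate each term of~\eqref{eq:hess}, which gives a two-sided bound.

\begin{proposition}\label{prop:char}
Let $\Phi=\ell_{\tau+1}^2+\sum_{t=1}^\tau\Gamma_t+\sum_{1\le s<t\le\tau+1}\sigma_{ts}\ell_sg_t$. Then $\Phi\lesssim\Ls\le4^\tau\Phi$.
\end{proposition}

\subsection{Algorithm}
Consider the following convex constraints on vectors $p_t,h_t\in\R_+^{d_t}$ and matrices $X_{ts}\succeq0$, for $1\le t\le\tau+1$ and $1\le s<t$:
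\begin{equation}\label{eq:sdp}
\diag X_{ts}\le p_s,\qquad
p_t\le h_t+\sum_{1\le s<t}\diag(\bar W_{ts}X_{ts}\bar W_{ts}^\top),\qquad
\one^\top h_t\le\rho_t^2+\sum_{1\le s<t}r_{ts}^2\,\one^\top p_s.
\end{equation}
Let $\cP_t$ be the set of feasible values of $p_t$. Define $\cQ_t$ by the same system for the reversed network. That is, order the layers as $\tau+1,\dots,1$, transpose the matrices, replace $\rho_{\tau+1}$ by $1$, and replace the other $\rho_t$ by $0$.

\begin{lemma}\label{lem:sdp}
If $y\in Y_t$ and $\lambda\in\Lambda_t$, then $y^2\in2^{t-1}\cP_t$ and $\lambda^2\in2^{\tau+1-t}\cQ_t$. Conversely, for $p\in\cP_t$, $q\in\cQ_t$ and every absolute seminorm $N$,
\[
N(\sqrt p)\le4^{t-1}\max_{Y_t}N,\qquad N(\sqrt q)\le4^{\tau+1-t}\max_{\Lambda_t}N.
\]
\end{lemma}
The relaxation is in the spirit of~\cite{LipSDP,WPJ}, and the lemma is Krivine's lattice form of Grothendieck's inequality~\cite{Kr}, applied once per layer. It takes care of the first-order quantities $\ell_t$ and $g_t$.

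The difficulty lies in $\Gamma_t$. Its relaxation maximizes $\sum_jp_j\sqrt{q_j}$, which is not concave. We split each term as $(p_j\sqrt{q_j})^{1/3}\cdot p_j^{2/3}q_j^{1/3}$. The first factor can be maximized one neuron at a time, and the second is concave. This gives Algo.~\ref{algo}.

\begin{algorithm}[h]
\caption{Smoothness estimate}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Inputs:} reference weights, multipliers and radii
\State $\hat\ell_t=\max_{p\in\cP_t}(\one^\top p)^{1/2}$ and $\hat g_t=\max_{q\in\cQ_t}(\one^\top q)^{1/2}$ for $t\le\tau+1$
\For{$t=1,\dots,\tau$}
\State $\bar p_j=\max_{p\in\cP_t}p_j$ and $\bar q_j=\max_{q\in\cQ_t}q_j$ for $j\le d_t$
\State $J_t=\max_j\bar p_j\sqrt{\bar q_j}$ and $G_t=\max_{p\in\cP_t,\,q\in\cQ_t}\sum_jp_j^{2/3}q_j^{1/3}$
\State $\hat\Gamma_t=\min\{J_t^{1/3}G_t,\ \hat\ell_t^{\,2}\max_j\sqrt{\bar q_j}\}$
\EndFor
\State \textbf{Output:} $\hat L=8^\tau\big(\hat\ell_{\tau+1}^{\,2}+\sum_t\hat\Gamma_t+\sum_{1\le s<t\le\tau+1}\sigma_{ts}\hat\ell_s\hat g_t\big)$
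\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\alpha$, such that for every network
\[
\Ls\le\hat L\le C^\tau\min\{m^{1/3},\kappa^2\}\,\Ls.
\]
This remains true if each maximum in Algo.~\ref{algo} is overestimated by a factor at most $2$. With that accuracy the algorithm runs in time polynomial in the size of its input, including the depth.
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}
\item By~\cite[Theorem 1]{GLZ}, projected gradient descent with step-size $1/\hat L$ reaches an $\varepsilon$-stationary point in $O(\hat L\,(F(u_0)-\inf_\cC F)/\varepsilon^2)$ iterations on every data set. This guarantee is within the factor of Theorem~\ref{thm:main} of the one given by the exact constant.
\item The result extends to the multiclass logistic loss. For a sample with label $c$ and predicted distribution $\pi$, we have $\ddot F=\operatorname{Var}_\pi(\dot f)+\sum_i\pi_i(\ddot f_i-\ddot f_c)$. The output biases set $\pi$ freely. By the proof of Lemma~\ref{lem:loss}, $\Ls$ is then within an absolute factor of the largest constant of the scalar networks $f_i-f_j$.
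\end{enumerate}

\section{Complexity lower bounds}\label{sec:low}
\subsection{Hardness of approximation}
The exponential time hypothesis (ETH) and its gap version (Gap-ETH) are recalled in Appendix~\ref{app:games}.

\begin{theorem}\label{thm:hard}
There is $c>0$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Width.} On standard networks with four hidden layers, no polynomial-time algorithm approximates $\Ls$ within any constant factor unless $\mathrm P=\mathrm{NP}$, within $m^{c/\log\log\log m}$ unless ETH fails, or within $m^{o(1)}$ unless Gap-ETH fails.
\item \emph{Amplification.} For every large enough constant $\kappa_0$, it is NP-hard to approximate $\Ls$ within $c\kappa_0^2$ on feed-forward networks with four hidden layers and $\kappa\le\kappa_0$.
\item \emph{Depth.} For every large enough constant $\tau$ divisible by $3$, it is NP-hard to approximate $\Ls$ within $2^{c\tau}$ on standard networks with $\tau$ hidden layers.
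\end{enumerate}
\end{theorem}
By Theorem~\ref{thm:main} and (ii), the best polynomial-time factor for four hidden layers and amplification at most $\kappa_0$ is $\Theta(\kappa_0^2)$, unless $\mathrm P=\mathrm{NP}$. Parts (i) and (ii) encode a two-prover game in a network: the tangent plays one prover and the adjoint plays the other. Such games have been used before for polynomial programs~\cite{BR} and operator norms~\cite{BRS}. Part (iii) is simpler and chains copies of the cut norm problem~\cite{AN}.

Gradient descent only meets the curvature along its own steps, so one might hope that a good step-size is easier to certify than $\Ls$. Let $\gamma^\star$ be the supremum of those $\bar\gamma$ such that, for all $0<\gamma\le\bar\gamma$, all data sets and all $u\in\cC$,
\begin{equation}\label{eq:descent}
F(u^+)\le F(u)-\frac{\|u^+-u\|^2}{2\gamma},\qquad u^+=\operatorname{proj}_\cC\big(u-\gamma\nabla F(u)\big).
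\end{equation}
The descent lemma gives $\gamma^\star\ge1/\Ls$.

\begin{corollary}\label{cor:step}
Theorem~\ref{thm:hard}(i) holds with $1/\gamma^\star$ in place of $\Ls$.
\end{corollary}

\subsection{Optimality of the exponent for ellipsoidal estimates}
\begin{definition}
An \emph{ellipsoidal certificate} of size $k$ for hidden layer $t$ consists of $k$ inequalities $y^\top Py\le a$, with $P\succeq0$, that hold for all tangents $y_t$, and $k$ such inequalities that hold for all adjoints $\lambda_t$. Here $u\in\cC$ and $\|x_0\|,\|v\|\le1$. Its \emph{value} is the supremum of $\sum_j|\lambda_j|y_j^2$ under these inequalities.
\end{definition}
The treatment of the first sum of~\eqref{eq:hess} in~\cite{RH} amounts to one ball on each side. In~\cite{SF,LZB} it amounts to a ball for the tangent and coordinatewise bounds for the adjoint.

\begin{theorem}\label{thm:ell}
Every hidden layer has a certificate of size $m+1$ and value $\lesssim m^{1/3}\Ls$. For every $m$ there is a network of width $m$ with four hidden layers in which every certificate of size $k$ for the third layer has value at least
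\[
c\,\frac{m^{1/3}}{\log^{3/2}(2k)}\,\Ls,
\]
where $c>0$ depends only on $\alpha$.
\end{theorem}

\paragraph{Remarks.}
\begin{enumerate}
\item We do not determine the best exponent of $m$ for unrestricted algorithms. Theorem~\ref{thm:hard}(i) excludes a factor $m^{o(1)}$ but does not exclude a fixed power of $m$. Our reduction does exclude some fixed power if $\mathrm P\ne\mathrm{NP}$ and the projection games conjecture~\cite{Mo} holds.
\item The guarantee uses one free bias per neuron. It does not cover shared weights, normalization layers, unbounded activations, or the smoothness constant of one fixed data set. We have not optimized $C$.
\end{enumerate}

\section{Application}\label{sec:app}
\paragraph{Products of norms.}
Take a standard network with $\tau=2$, $d_1=d_2=2$, radii $K^{-2}$ and
\[
\bar W_{21}=\begin{pmatrix}K&0\\0&0\end{pmatrix},\qquad\bar W_{32}=\begin{pmatrix}0&1\end{pmatrix}.
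\]
As $K\to\infty$, we have $\ell_2g_3=\Theta(K)$, and the other terms of $\Phi$ are $O(1)$. So $\Ls$ and $\hat L$ are of order $K$. The estimate of~\cite{RH} contains the squared product of the norms of the layers, which is of order $K^2$. Its ratio to $\Ls$ is therefore unbounded at fixed width and depth.

\paragraph{Well-scaled networks.}
Take a standard network with equal hidden widths and $\|\bar W_{t,t-1}\|+R_{t,t-1}\le B$ for $2\le t\le\tau$, where $B\ge1$. With high probability, $B$ can be taken constant for bounded radii and Gaussian weights of variance $1/m$. The $\rho_t$ are nondecreasing, so $\kappa\le B^{\tau-1}$. Theorem~\ref{thm:main} then determines $\Ls$ within $(CB^2)^\tau$, whatever the width.

\begin{thebibliography}{99}
\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{Barak} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.
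\bibitem{BR} M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. \emph{Math. Program.}, 69, 1995.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.
\bibitem{D07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
\bibitem{D16} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{ESF} T. Entesari, S. Sharifi, and M. Fazlyab. Compositional curvature bounds for deep neural networks. In \emph{ICML}, 2024.
\bibitem{LipSDP} M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In \emph{NeurIPS}, 2019.
\bibitem{GLZ} S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Math. Program.}, 155, 2016.
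\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{JD} M. Jordan and A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. In \emph{NeurIPS}, 2020.
\bibitem{Kr} J.-L. Krivine. Th\'eor\`emes de factorisation dans les espaces r\'eticul\'es. \emph{S\'eminaire Maurey--Schwartz}, 1973--1974.
\bibitem{Large} T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola, and J. Bernstein. Scalable optimization in the modular norm. In \emph{NeurIPS}, 2024.
\bibitem{LZB} C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. In \emph{NeurIPS}, 2020.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
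\bibitem{Mo} D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory Comput.}, 11, 2015.
\bibitem{Pi} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49(2), 2012.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\bibitem{RH} V. Roulet and Z. Harchaoui. An elementary approach to convergence guarantees of optimization algorithms for deep networks. arXiv preprint, 2020.
\bibitem{SV} K. Scaman and A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. In \emph{NeurIPS}, 2018.
\bibitem{SF} S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. In \emph{ICML}, 2020.
\bibitem{Ta} M. Talagrand. A new look at independence. \emph{Ann. Probab.}, 24(1), 1996.
\bibitem{Ts} A. Tselishchev. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802.
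\bibitem{WPJ} Z. Wang, G. Prakriya, and S. Jha. A quantitative geometric approach to neural-network smoothness. In \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Notations}
The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The vector $\diag X$ is the diagonal of $X$, and $\one$ is the all-ones vector. Squares, square roots, absolute values and inequalities of vectors are entrywise, and $\odot$ is the entrywise product. A seminorm $N$ is \emph{absolute} if $N(Sx)=N(x)$ for every diagonal sign matrix $S$. By convexity, $|x|\le|x'|$ then implies $N(x)\le N(x')$.

\section{Smoothness estimates proofs}
\subsection{Characterization of the smoothness constant}
We first check~\eqref{eq:hess}. Differentiating~\eqref{eq:net} twice gives
\[
\ddot z_t=\sum_{1\le s<t}\Big(2\sigma_{ts}V_{ts}D_sy_s+W_{ts}\big(D_s\ddot z_s+\alpha''(z_s)\odot y_s^2\big)\Big).
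\]
Multiply by $\lambda_t^\top D_t$ and sum over $t$. By~\eqref{eq:rec}, the terms $\lambda_s^\top D_s\ddot z_s$ with $s\le\tau$ cancel, which leaves~\eqref{eq:hess}.

Let $\ell_f$ and $L_f$ be the suprema of $|\dot f|$ and $|\ddot f|$ over $u\in\cC$ and $\|x_0\|,\|v\|\le1$.

\begin{lemma}\label{lem:loss}
We have $(\ell_f^2+L_f)/7\le\Ls\le\ell_f^2+L_f$.
\end{lemma}
\begin{proof}
The set $\cC$ is convex with nonempty interior, so $\Ls$ is the supremum of $|\ddot F|$ over data sets, $u\in\cC$ and $\|v\|\le1$. The upper bound follows from $|\mathcal L'|\le1$ and $0\le\mathcal L''\le1/4$. For one sample with label $1$, we have $\ddot F=\mathcal L''(f)\dot f^2+\mathcal L'(f)\ddot f$. The bias $b_{\tau+1}$ moves $f$ without changing $\dot f$ or $\ddot f$. Letting $f\to-\infty$ gives $L_f\le\Ls$. Setting $f=0$ gives $\ell_f^2/4\le\Ls+L_f/2$, so $\ell_f^2\le6\Ls$.
\end{proof}

For given weights and input, the biases can give $z_1,\dots,z_\tau$ any values. We also allow the value $+\infty$, at which $\alpha'=\alpha''=0$, and call such a neuron \emph{off}. The bounds $|\dot f|\le\ell_f\|v\|$ and $|\ddot f|\le L_f\|v\|^2$ extend to this case by continuity of~\eqref{eq:rec} and~\eqref{eq:hess}.

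The slope $\alpha'$ attains its maximum $\theta\in(0,1]$ at some $\zeta_0$, and $\alpha''(\zeta_0)=0$. Call layer $t$ \emph{flat} if all $z_{t,j}\in\{\zeta_0,+\infty\}$. In a flat layer $\alpha''(z_t)=0$ and $D_t=\theta E$, where the \emph{pattern} $E$ can be any diagonal $0/1$ matrix. Fix also $\zeta_1$ and $\zeta_2$ with $\alpha''(\zeta_1)\ne0$ and $\theta'=|\alpha(\zeta_2)|>0$.

\begin{lemma}\label{lem:real}
Let $N$ be any seminorm on $\R^{d_t}$.
\begin{enumerate}[label=(\roman*)]
\item One can choose $i\le t$, the input, $z_1,\dots,z_{t-1}$, admissible weights into layers $\le t$, and a direction $\|v\|\le1$ supported on the parameters of layer $i$, so that layers $i,\dots,t-1$ are flat and $\max_{Y_t}N\lesssim N(y_t)$.
\item One can choose admissible weights into layers $>t$ and flat layers $t+1,\dots,\tau$ so that $\max_{\Lambda_t}N\lesssim N(\lambda_t)$.
\end{enumerate}
\end{lemma}
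\begin{proof}
(i) A maximizer has the form $y=W_{i_ki_{k-1}}S_{k-1}\cdots W_{i_1i_0}S_0e$ for a path $i=i_0<\dots<i_k=t$ and $\|e\|\le\rho_i$. Use these weights along the path and the reference weights elsewhere. Take $\|x_0\|=1$ and set all neurons of layers $<i$ to $\zeta_2$. The map $v\mapsto e_i$ sends the unit ball of the parameters of layer $i$ onto the ball of radius $(\sigma_i^2+\sum_s\sigma_{is}^2\|x_s\|^2)^{1/2}\ge\theta'\rho_i$. Choose $v$ in that unit ball with $e_i=\theta'e$. Turn off the layers between $i$ and $t$ that are not on the path.

Write $S_l=E_l^+-E_l^-$ as a difference of patterns. For $\omega\in\{\pm\}^k$, let $y_t^\omega$ be the tangent obtained when each layer $i_l$, $l<k$, is flat with pattern $E_l^{\omega_l}$. It is a sum over the subpaths from $i$ to $t$. The term of a subpath that skips $i_l$ does not depend on $\omega_l$. Hence
\[
\sum_\omega\Big(\prod_l\omega_l\Big)y_t^\omega=\theta'\theta^ky,
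\]
and some $\omega$ satisfies $N(y_t^\omega)\ge\theta'(\theta/2)^kN(y)$.

(ii) A maximizer is a product along a path from $\tau+1$ down to $t$. Its initial scalar factor can be taken to be $1$. Turn off the hidden layers $>t$ outside the path, and take the same alternating sum over the hidden layers $>t$ on the path.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
\emph{Upper bound.} For $\|v\|\le1$, Cauchy--Schwarz gives $\|e_t\|\le\rho_t$. Each $D_s$ is a convex combination of sign matrices. Expanding~\eqref{eq:rec} over paths gives
\begin{equation}\label{eq:paths}
y_t\in2^{t-1}\conv Y_t\quad(t\le\tau+1),\qquad\lambda_t\in2^{\tau-t}\conv\Lambda_t\quad(t\le\tau).
\end{equation}
The function $\sum_j|\lambda_j|y_j^2$ is convex in each argument. Inserting~\eqref{eq:paths} in $\dot f=y_{\tau+1}$ and in~\eqref{eq:hess} gives $\ell_f^2+L_f\le4^\tau\Phi$. Now apply Lemma~\ref{lem:loss}.

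\emph{Lower bound.} There are $O(\tau^2)$ terms in $\Phi$, so it suffices to show that each is $\lesssim\ell_f^2+L_f$. Lemma~\ref{lem:real}(i) with $t=\tau+1$ gives $\ell_{\tau+1}\lesssim\ell_f$.

Let $\lambda$ be part of a maximizing pair for $\Gamma_t$. Apply Lemma~\ref{lem:real}(i) with $N(x)=(\sum_j|\lambda_j|x_j^2)^{1/2}$, and then (ii) with $N(x)=\sum_j|x_j|y_{t,j}^2$. The two choices concern disjoint variables, leave $z_t$ free, and give $\Gamma_t\lesssim\sum_j|\lambda_{t,j}|y_{t,j}^2$. At least half of this sum comes from neurons at which $\lambda_{t,j}$ has one fixed sign. Set these neurons to $\zeta_1$ and turn off the rest of layer $t$. In the first sum of~\eqref{eq:hess}, layers $<i$ have zero tangent, and the other layers except $t$ are flat. The second sum vanishes because $v$ is supported on layer $i$ and $y_s=0$ for $s<i$. Thus $|\ddot f|\ge\frac12|\alpha''(\zeta_1)|\sum_j|\lambda_{t,j}|y_{t,j}^2$, and $\Gamma_t\lesssim L_f$.

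Finally let $s<t$ with $g_t>0$. Apply (i) at layer $s$ and (ii) at layer $t$, with the Euclidean norm. Set all hidden neurons of layers $s,\dots,t$ to $\zeta_0$. Add to $v$ the block $V_{ts}=\lambda_ty_s^\top/(\|\lambda_t\|\|y_s\|)$. This leaves $y_s$ unchanged, and $\|v\|^2\le2$. All hidden layers $\ge i$ are flat, so only the term $(t,s)$ of the second sum of~\eqref{eq:hess} remains. It is at least $2\theta^2\sigma_{ts}\|\lambda_t\|\|y_s\|$. Hence $\sigma_{ts}\ell_sg_t\lesssim L_f$.
\end{proof}

\subsection{Semidefinite forward and backward passes}
\begin{fact}[Grothendieck's inequality, see~\cite{Pi}]\label{fact:gro}
For every real matrix $M$ and Euclidean vectors $\xi_k$,
\[
\sum_j\Big\|\sum_kM_{jk}\xi_k\Big\|\le2\max_{s_k=\pm1}\sum_j\Big|\sum_kM_{jk}s_k\|\xi_k\|\Big|.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
We treat $\cP_t$ by induction on $t$. The argument allows $\rho_t=0$, so it also applies to the reversed network. A solution of~\eqref{eq:sdp} for the first layers can be extended by zeros. Moreover, $0\le p'\le p\in\cP_t$ implies $p'\in\cP_t$.

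If $\|y\|\le\rho_t$, take $p_t=h_t=y^2$. Otherwise $y=(\bar W_{ts}+\Delta)x$, where $\|\Delta\|_F\le r_{ts}$ and $x=Sy'$ with $y'\in Y_s$. Take a solution with $p_s=2^{1-s}x^2$, and set $X_{ts}=2^{1-s}xx^\top$ and $h_t=2^{1-s}(\Delta x)^2$. Since $y^2\le2(\bar W_{ts}x)^2+2(\Delta x)^2$, the value $p_t=2^{-s}y^2$ is feasible. As $s\le t-1$, this proves the first claim.

For the converse, take a solution of~\eqref{eq:sdp} and let $\bar N=\max_{Y_t}N$. For $s<t$ define the absolute seminorm
\[
N_s(x)=\max_{W\in\cW_{ts},\,S}N(WSx).
\]
Then $\max_{Y_s}N_s\le\bar N$, so $N_s(\sqrt{p_s})\le4^{s-1}\bar N$ by induction. With $a_s=(\diag\bar W_{ts}X_{ts}\bar W_{ts}^\top)^{1/2}$, we have $\sqrt{p_t}\le\sqrt{h_t}+\sum_sa_s$.

Since $N$ is absolute, the Hahn--Banach theorem gives $w\ge0$ with $w^\top a_s=N(a_s)$ and $w^\top|x|\le N(x)$ for all $x$. Apply Fact~\ref{fact:gro} with $M_{jk}=w_j(\bar W_{ts})_{jk}$ to vectors with Gram matrix $X_{ts}$. This gives
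\[
N(a_s)\le2\max_SN\big(\bar W_{ts}S\sqrt{\diag X_{ts}}\big)\le2N_s(\sqrt{p_s}).
\]
Next, $\|\sqrt{h_t}\|\le\rho_t+\sum_sr_{ts}\|\sqrt{p_s}\|$. So $\sqrt{h_t}=e+\sum_s\Delta_s\sqrt{p_s}$ for some $\|e\|\le\rho_t$ and matrices $\Delta_s$ of rank at most one with $\|\Delta_s\|_F\le r_{ts}$. We have $N(e)\le\bar N$. Each $\Delta_s$ is half the difference of two elements of $\cW_{ts}$, so $N(\Delta_s\sqrt{p_s})\le N_s(\sqrt{p_s})$. Altogether,
\[
N(\sqrt{p_t})\le\Big(1+3\sum_{1\le s<t}4^{s-1}\Big)\bar N=4^{t-1}\bar N.\qedhere
\]
\end{proof}

\subsection{Approximation guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde\Gamma_t=\max_{p\in\cP_t,q\in\cQ_t}\sum_jp_j\sqrt{q_j}$. Lemma~\ref{lem:sdp} with the Euclidean norm gives $\hat\ell_t\lesssim\ell_t$ and $\hat g_t\lesssim g_t$. Applying it with $N(x)=\sum_jp_j|x_j|$ and then with $N(x)=(\sum_j|\lambda_j|x_j^2)^{1/2}$ gives $\tilde\Gamma_t\lesssim\Gamma_t$.

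Both terms in the definition of $\hat\Gamma_t$ bound $\tilde\Gamma_t$ from above. By the first claim of Lemma~\ref{lem:sdp}, each term of $\Phi$ is thus at most $2^\tau$ times its counterpart in Algo.~\ref{algo}. Hence $\Ls\le4^\tau\Phi\le\hat L$.

Conversely, $p$ and $q$ vary independently, so $J_t\le\tilde\Gamma_t$. H\"older's inequality gives $G_t\le m^{1/3}\tilde\Gamma_t^{2/3}$. Therefore
\begin{equation}\label{eq:third}
J_t^{1/3}G_t\le m^{1/3}\tilde\Gamma_t.
\end{equation}
The set $\cP_t$ contains $\rho_t^2$ times each coordinate vector, so $\rho_t^2\max_j\sqrt{\bar q_j}\le\tilde\Gamma_t$. Since $\hat\ell_t\lesssim\ell_t\le\bar\ell_t\le\kappa\rho_t$, we get $\hat\ell_t^{\,2}\max_j\sqrt{\bar q_j}\lesssim\kappa^2\tilde\Gamma_t$. Thus $\hat L\lesssim\min\{m^{1/3},\kappa^2\}\Phi$, and Proposition~\ref{prop:char} gives the bound. Overestimating the maxima by a factor $2$ only changes $C$.

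For the running time, let $n$ be the bit length of the input. The algorithm maximizes polynomially many concave functions over~\eqref{eq:sdp}, its reversed version, or their product. All variables are bounded by $2^{\mathrm{poly}(n)}$. Build a feasible point layer by layer: let $X_{ts}$ be diagonal with diagonal $p_s/2$, let $h_t$ have equal entries and use half of its budget, and let $p_t$ be half of its upper bound. By induction, a coordinate of $p_t$ or $h_t$ that vanishes at this point vanishes on the whole feasible set. Delete these coordinates, and the corresponding rows and columns of the matrices. The remaining feasible set contains a ball of radius $2^{-\mathrm{poly}(n)}$ around the point. Each objective is either identically zero or at least $2^{-\mathrm{poly}(n)}$ at the point. The ellipsoid method~\cite{GLS} therefore finds each maximum within a factor $2$ in polynomial time.
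\end{proof}

\section{Complexity lower bounds proofs}
\subsection{A network dominated by one layer}\label{app:gadget}
We write $O_m(\cdot)$ for bounds that hide a fixed polynomial in $m$, and take $m\ge2$. Let $A\in\R^{d_3\times d_2}$ and $B\in\R^{d_3\times d_4}$ have entries in $[-1,1]$, and let $K\ge1$. Consider the standard network with $\tau=4$, $d_0=d_1=1$, all radii equal to $K^{-2}$, and
\begin{equation}\label{eq:gadget}
\bar W_{10}=0,\qquad\bar W_{21}=K\one,\qquad\bar W_{32}=KA,\qquad\bar W_{43}=K^{-1}B^\top,\qquad\bar W_{54}=\one^\top.
\end{equation}
Multiplying norms gives, entry by entry,
\[
(\ell_1,\dots,\ell_5)=O_m(1,K,K^2,K,K),\qquad(g_1,\dots,g_5)=O_m(K,1,K^{-1},1,1).
\]
Since $\Gamma_t\le\ell_t^2g_t$, it follows that
\begin{equation}\label{eq:dom}
\Phi=\Gamma_3+O_m(K^2).
\end{equation}
These bounds still hold if we allow $\sigma_2,\sigma_4=O_m(K)$, $\sigma_3=O_m(K^2)$ and $R_{43}\le1/K$.

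The elements of $Y_3$ are of three types, according to the layer at which their path starts:
\begin{enumerate}[label=(\alph*),nosep]
\item vectors $K^2eAs+O_m(K)$, with $s\in\{\pm1\}^{d_2}$ and $|e|\le\sqrt2$;
\item vectors of norm at most $(K\|A\|+1)\rho_2$;
\item all vectors of norm at most $\rho_3$.
\end{enumerate}
When $R_{43}=K^{-2}$, the elements of $\Lambda_3$ are of the form $K^{-1}e'Bs'+O_m(K^{-2})$, with $s'\in\{\pm1\}^{d_4}$ and $|e'|\le1$. Every $K^2eAs$ belongs to $Y_3$ and every $K^{-1}e'Bs'$ belongs to $\Lambda_3$. In the standard network, types (b) and (c) have norm $O_m(K)$. Hence
\begin{equation}\label{eq:value}
\Phi=2K^3\,\Gamma(A,B)+O_m(K^2),\qquad\Gamma(A,B)=\max_{s,s'}\sum_j|(Bs')_j|(As)_j^2.
\end{equation}

\subsection{Projection games}\label{app:games}
A \emph{projection game} with $\nu$ labels is a probability distribution $\mu$ on triples $(a,b,\pi)$. Here $a$ is a left vertex, $b$ is a right vertex, and $\pi$ maps $\{1,\dots,\nu\}$ to itself. Its value $\val$ is the maximum over labelings $(i_a)$, $(j_b)$ of the probability that $\pi(i_a)=j_b$. A random labeling shows that $\val\ge1/\nu$. By duplicating left labels and adding unused right labels, we may increase $\nu$ to a power of two.

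Let $H$ be the symmetric $\nu\times\nu$ Hadamard matrix, with entries $\pm1$ and $H^2=\nu I$. Define
\[
A=I\otimes(H/\nu),\qquad B=\Pi\,\big(I\otimes(H/\nu)\big),\qquad\Pi_{(a,i),(b,j)}=\mu\{(a,b,\pi):\pi(i)=j\},
\]
where the two identity matrices are indexed by the left and the right vertices respectively. The width $m$ is $\nu$ times the size of the larger vertex set. We write $\mu_a$ for the probability of the left vertex $a$.

\begin{lemma}\label{lem:game}
We have $\val\le\Gamma(A,B)\le\sqrt{\val}$. Moreover, $|(Bs')_{a,i}|\le\mu_a$ for all $s'\in[-1,1]^{d_4}$.
\end{lemma}
\begin{proof}
The matrix $H/\nu$ maps the cube into the unit ball, and maps the columns of $H$ to the coordinate vectors. So $y=As$ and $\phi=(I\otimes(H/\nu))s'$ have blocks $y_a$ and $\phi_b$ of norm at most $1$. This gives the last claim, and
\[
\sum_{a,i}|(Bs')_{a,i}|\,y_{a,i}^2\le\mathbb E_\mu\sum_iy_{a,i}^2\,|\phi_{b,\pi(i)}|,
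\]
with equality if $\phi\ge0$. Choosing the blocks to be the coordinate vectors of an optimal labeling gives $\Gamma(A,B)\ge\val$. In general, Cauchy--Schwarz bounds the right side by $(\mathbb E_\mu\sum_iy_{a,i}^2\phi_{b,\pi(i)}^2)^{1/2}$. Label the vertices independently, giving $a$ the label $i$ with probability at least $y_{a,i}^2$, and $b$ the label $j$ with probability at least $\phi_{b,j}^2$. The last expectation is at most the expected value of this labeling, hence at most $\val$.
\end{proof}

Take $K=m^{c_0}$ for a large enough absolute integer $c_0$. Since $\val\ge1/m$, the error in~\eqref{eq:value} is at most $K^3\Gamma(A,B)$. Proposition~\ref{prop:char} with $\tau=4$ gives
\begin{equation}\label{eq:gap}
K^3\val\lesssim\Ls\lesssim K^3\sqrt{\val}.
\end{equation}

Let Gap-3SAT$_\varepsilon$ be the problem of deciding whether a 3-CNF formula with $M$ clauses is satisfiable, or every assignment violates at least an $\varepsilon$ fraction of its clauses. We use the following statements.
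\begin{itemize}
\item The problem is NP-hard for some $\varepsilon>0$ (the PCP theorem, see~\cite{D07}).
\item ETH states that 3SAT has no subexponential-time algorithm. By sparsification~\cite{IPZ} and quasi-linear PCPs~\cite{D07}, it implies that for some $\varepsilon,c_1>0$ the problem cannot be solved in time $2^{M/\log^{c_1}M}$.
\item Gap-ETH~\cite{D16,MR} states that for some $\varepsilon,c_2>0$ it cannot be solved in time $O(2^{c_2M})$.
\item Draw $k$ independent uniform clauses and a uniform position in each. Ask one prover for a satisfying assignment of each clause, and the other for the values of the variables at these positions. Accept if all answers agree. This game has value $1$ in the first case. By Raz's theorem~\cite{Raz}, it has value at most $2^{-\eta k}$ in the second, where $\eta=\eta(\varepsilon)>0$. It is a projection game with uniform left marginal.
\end{itemize}

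\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Taking $k$ constant and using~\eqref{eq:gap} gives NP-hardness for every constant factor.

For the other claims we use Dinur's unordered repetition~\cite{D16}, which we recall. Let $k=\lceil M/r\rceil$ with $r\ge1$. The left vertex is now the \emph{set} of clauses drawn, and its labels are the assignments of their variables that satisfy all of them. (If some set has no label, the formula is unsatisfiable and we stop.) The right vertex is the set of variables drawn, and $\pi$ is restriction. A labeling yields strategies for the ordered game that win at least as often, so the value is again $1$ or at most $2^{-\eta k}$.

There are $\binom{3M+k-1}{k}\le(4eM/k)^k$ multisets of $k$ positions, and $\mu$ is computed by listing them with their multinomial probabilities. We may take $\nu=8^k$. The width is then at most $\bar m=(90r)^k$. Building the network and running a polynomial-time algorithm on it takes time
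\[
(M\bar m)^{O(1)}=2^{O(k\log(90r))}M^{O(1)}.
\]
By~\eqref{eq:gap}, the two cases are separated by a factor $\Omega(2^{\eta k/2})=\Omega\big(\bar m^{\eta/(2\log_2(90r))}\big)$.

Under Gap-ETH, choose $r$ to be a constant so large that the time is $O(2^{c_2M})$. The separation is a fixed power of $\bar m$, which excludes a factor $m^{o(1)}$. Under ETH, choose $r=\lceil\log^{c_1+1}M\rceil$. The time is $2^{o(M/\log^{c_1}M)}$, and $\log(90r)=\Theta(\log\log\log\bar m)$. This excludes $m^{c/\log\log\log m}$ for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Fix an integer $l\ge1$. With constantly many ordered repetitions, it is NP-hard to distinguish $\val=1$ from $\val\le l^{-4}$, for games with $n$ left vertices and $\mu_a=1/n$. In~\eqref{eq:gadget} take $K=(lm)^{c_0}$ with $c_0$ large, and change three multipliers:
\[
\sigma_2=K\lceil\sqrt{n\nu}\rceil/l,\qquad\sigma_3=K^2\lceil\sqrt n\rceil/l,\qquad\sigma_4=Km^2.
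\]
We have $\|\bar W_{21}\|=K\sqrt{n\nu}$, $\|A\|=\nu^{-1/2}$ and $\|B\|\le m$. So, with absolute constants,
\[
\bar\ell_2=O(K\sqrt{n\nu}),\qquad\bar\ell_3=O(K^2\sqrt n),\qquad\bar\ell_4=O(Km^2),
\]
and $\kappa=O(l)$.

Vectors of types (b) and (c) now have squared norm $O(K^4n/l^2)$. By Lemma~\ref{lem:game}, the entries of every $\lambda\in\Lambda_3$ are at most $2/(Kn)$ in absolute value. These types therefore contribute $O(K^3/l^2)$ to $\Gamma_3$. Type (a) contributes as in~\eqref{eq:value}. By~\eqref{eq:dom}, Lemma~\ref{lem:game} and Proposition~\ref{prop:char}, we get $K^3\lesssim\Ls$ if $\val=1$, and $\Ls\lesssim K^3/l^2$ if $\val\le l^{-4}$. Choose $l$ proportional to $\kappa_0$ such that $\kappa\le\kappa_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:step}]
We use the networks of part (i). Since $1/\gamma^\star\le\Ls\lesssim K^3\sqrt{\val}$, it suffices to show that $\gamma^\star\lesssim K^{-3}$ when $\val=1$.

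Take a labeling of value $1$, and let $E_3$ be the pattern that keeps the neurons $(a,i_a)$. The sign vectors of this labeling in Lemma~\ref{lem:game} satisfy $s'^\top B^\top E_3As=1$. Splitting $s$ and $s'$ into positive and negative parts gives patterns $E_2,E_4$ with $|\one^\top E_4B^\top E_3AE_2\one|\ge1/4$. Take the single sample $x_0=0$ with label $1$, and the reference weights. Choose the biases so that $z_1=\zeta_0$, layers $2,3,4$ are flat with these patterns, and $f=0$. Replace $+\infty$ by a large finite value. Then $|\partial f/\partial b_1|\ge K\theta^4/5$, so $\|\nabla F\|\ge K\theta^4/10$.

Let $\gamma=1000\,\theta^{-8}K^{-3}$. All blocks of $\nabla F$ other than that of $b_1$ are $O_m(1)$. For $c_0$ large, the step therefore stays in $\cC$, and~\eqref{eq:descent} requires a decrease of at least $\gamma\|\nabla F\|^2/2\ge5/K$.

Apply the step first to layers $1,2,3$. Each activation $x_{3,(a,i_a)}$ changes by at most $2$. The other entries of $x_3$ change by as little as we wish, if the finite value above is large enough. By Lemma~\ref{lem:game}, $|\partial f/\partial x_{3,(a,i)}|\le\mu_a/K$ for all $x_3$. So $f$ changes by at most $3/K$. Applying the step to layers $4$ and $5$ changes $f$ by a further $O_m(\gamma)\le1/K$. Hence $F$ decreases by at most $4/K$, and~\eqref{eq:descent} fails.
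\end{proof}

\subsection{Dependence on the depth}
\begin{proof}[Proof of Theorem~\ref{thm:hard}(iii)]
The cut norm of an $m\times m$ matrix $A$ is $\|A\|_\square=\max_{s,s'\in[0,1]^m}|s'^\top As|$. For nonzero integer matrices, it is NP-hard to approximate within some constant factor greater than $1$~\cite{AN}.

Let $\tau=3k$. Start from a first layer with one neuron, and append $k$ times the three matrices $\one$, $A$, $\one^\top$. The last layer is the output. Multiply the first and the last of these $3k$ matrices by $K$, and take all radii equal to $1/K$. The constants hidden in the next paragraph depend on $A$ and have polynomial bit length.

We have $\ell_1=O(1)$, $g_1=O(K^2)$, and $\ell_t,g_t=O(K)$ for $2\le t\le\tau$. By~\eqref{eq:hess} and~\eqref{eq:paths}, $L_f=O(K^3)$. The gradient of $f$ with respect to the parameters of layers $t\ge2$ is $O(K)$. The slopes range independently over $[0,\theta]$, so the first layer gives
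\[
\ell_f=\sqrt2\,K^2\theta^{3k}\|A\|_\square^k+O(K).
\]

For a suitable $K$ of polynomial bit length, Lemma~\ref{lem:loss} shows that $\Ls$ is within an absolute factor of $K^4(\theta^3\|A\|_\square)^{2k}$. An approximation of $\Ls$ within $2^{c\tau}$ thus gives one of $\theta^3\|A\|_\square$ within $2^{3c/2+O(1/k)}$. As $\theta$ is a fixed constant, this is NP-hard for $c$ small and $k$ large.
\end{proof}

\subsection{Ellipsoidal estimates}
\begin{fact}[{\cite[Theorem 6.6]{Ta}}]\label{fact:tal}
Let $\xi$ have independent coordinates in $[-1,1]$, and let $\psi$ be convex and $1$-Lipschitz. Then $\psi(\xi)$ exceeds its median by more than $s$ with probability at most $4e^{-s^2/16}$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
\emph{Upper bound.} For $p,q\ge0$ we have $p^{2/3}q^{1/3}=\inf_{w>0}(\frac23wp+\frac13w^{-2}q)$. The sets $\cP_t$ and $\cQ_t$ are convex and compact, so the minimax theorem gives
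\[
G_t=\inf_{w>0}\Big(\frac23\max_{p\in\cP_t}\sum_jw_jp_j+\frac13\max_{q\in\cQ_t}\sum_jw_j^{-2}q_j\Big).
\]
If $G_t=0$, then $J_t=0$ and any $w$ will do. Otherwise take $w$ within a factor $2$ of the infimum. Consider the inequalities
\[
y_j^2\le\bar p_j,\quad\sum_jw_jy_j^2\le\max_{p\in\cP_t}\sum_jw_jp_j,\qquad
\lambda_j^2\le\bar q_j,\quad\sum_jw_j^{-2}\lambda_j^2\le\max_{q\in\cQ_t}\sum_jw_j^{-2}q_j.
\]
They imply $\sum_j|\lambda_j|y_j^2\le2J_t^{1/3}G_t$. By~\eqref{eq:paths} and Lemma~\ref{lem:sdp}, they hold for all tangents and adjoints once their right sides are multiplied by $8^\tau$. The claim follows from~\eqref{eq:third} and $\tilde\Gamma_t\lesssim\Ls$.

\emph{Lower bound.} Let $\delta=m^{-2/3}$. In~\eqref{eq:gadget} take $A=B=\sqrt\delta\,I_m$ and $K$ large, and change $\sigma_3$ to $K^2$ and $R_{43}$ to $1/(K\sqrt m)$. Let $\mathbb B$ be the unit ball and $\mathbb K=[-\sqrt\delta,\sqrt\delta]^m$. Then
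\[
K^{-2}Y_3\subset2\mathbb K\cup2\mathbb B,\qquad K\Lambda_3\subset\mathbb K+2\mathbb B.
\]
On $\mathbb K+2\mathbb B$ we have $\max_j|\lambda_j|\le3$ and $\delta\sum_j|\lambda_j|\le\delta(m\sqrt\delta+2\sqrt m)\le3$. So $\Gamma_3\le12K^3$, and $\Ls\lesssim K^3$ by~\eqref{eq:dom}.

On the other hand, $K^{-2}Y_3$ contains $\mathbb B$ and the vertices of $\mathbb K$, and $K\Lambda_3$ contains every sum of a vertex of $\mathbb K$ and a point of $\mathbb B$. The convex hulls of both sets therefore contain $\mathbb K\cup\mathbb B$.

Take any certificate of size $k$, and write its inequalities in the rescaled variables $K^{-2}y$ and $K\lambda$. By Lemma~\ref{lem:real} with $N(x)=\|P^{1/2}x\|$, each of them holds on $c'(\mathbb K\cup\mathbb B)$, where $c'>0$ depends only on $\alpha$. Each nontrivial inequality can thus be written as $x^\top Px\le c'^2$, where $x^\top Px\le1$ on $\mathbb K\cup\mathbb B$. This gives $\|P\|\le1$ and, by averaging over the vertices of $\mathbb K$, $\delta\operatorname{Tr}P\le1$.

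Let $\xi$ have independent coordinates, equal to $1$ and to $-1$ with probability $\delta/2$ each, and to $0$ otherwise. The function $\|P^{1/2}\xi\|$ is convex and $1$-Lipschitz. Its mean square is $\delta\operatorname{Tr}P\le1$, so its median is at most $2$. Let $T=2+4\sqrt{\log(128k)}$. By Fact~\ref{fact:tal}, with probability at least $15/16$ all $2k$ such functions are at most $T$.

The size of the support of $\xi$ is binomial with mean $m^{1/3}\ge1$. By the Paley--Zygmund inequality, it is at least $m^{1/3}/2$ with probability at least $1/8$. So some $\xi$ has both properties. The pair $y=c'K^2\xi/T$, $\lambda=c'\xi/(KT)$ satisfies the certificate, and
\[
\sum_j|\lambda_j|y_j^2\ge\frac{c'^3K^3m^{1/3}}{2T^3}.
\]
Since $\Ls\lesssim K^3$ and $T=O(\sqrt{\log(2k)})$, the claim follows.
\end{proof}

\end{document}
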